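# Order and Randomness in Noise-Free Quantum Threshold Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bene Watts and Bostanci solve Quantum Threshold Search over $m$ measurements with $O(\log^2 m)$ copies. Their algorithm draws one random threshold and applies sharp binomial measurements, either blended or in random order. We determine how far it can be improved.

We first show that the unchanged algorithm succeeds with constant probability on $O(\log m)$ copies, which is optimal. As in their work, the random-order version assumes projective measurements.

We then show that in an adversarial order the same measurements need $m^2/\mathrm{polylog}(m)$ copies, for every distribution of the threshold on their interval $[2/5,3/5]$. This is tight up to the logarithmic factors. If the threshold is also deterministic, $\exp(m^{\Omega(1)})$ copies are needed. The cause is a fast anti-Zeno effect, in which $\mathrm{polylog}(n)$ rejections change $n$ copies of a qubit macroscopically.

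Finally, we show that the blended algorithm with a deterministic threshold in that interval can fail whenever the number of copies is at least $\ln m$ and $o(\log^3 m)$.

## 1 Introduction

Classical samples can be checked against many hypotheses without being used up. Copies of a quantum state can be altered even by checks that all reject. In *Threshold Search* [3] we are given two-outcome measurements $M_1,\dots,M_m$ and $n$ copies of an unknown state $\rho$. Writing $p_i=\mathrm{Tr}[M_i\rho]$, we are promised that some $p_i\ge 3/4$, and we must return an index with $p_i\ge1/3$.

The obvious algorithm asks, for one $i$ after another, whether $M_i$ accepts at least a $\theta$ fraction of the copies. For commuting measurements this works with $O(\log m)$ copies, in any order and with $\theta=1/2$. To handle disturbance, Bădescu and O'Donnell [3] added noise to every test. Bene Watts and Bostanci [1] kept the tests sharp and instead randomized their order and their common threshold.

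**Theorem** ([1], informal). *With a random order and a uniform $\theta\in[2/5,3/5]$, the obvious algorithm succeeds with constant probability on $O(\log^2m)$ copies. So does its blended version.*

Chen, O'Donnell, Pelecanos and Wright [5] have since reached logarithmic dependence on $m$ in two ways. One uses soft logistic thresholds, and the other is a minimax argument. The sample complexity of the problem is therefore known, but neither method analyzes sharp tests. For the noise-free algorithm, the bound of [1] is the best one we know of.

This leaves three questions about that algorithm. Is the second logarithm the price of sharp tests? How much does the random order contribute? Is the random threshold needed? On the second question, Section 6.4 of [1] predicts failure in an adversarial order but gives no bound.

### 1.1 Results

We consider *random*, *blended* and *ordered* search, defined in Section 2. The first two are Algorithms 4 and 3 of [1], with $n$ left as a parameter. Our first result removes the second logarithm.

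**Theorem 1 (Logarithmically Many Copies Suffice).** *Let $m\ge32$ and $0<\epsilon\le1$. Let $\theta$ be uniform on an interval $[\theta_0,\theta_1]\subseteq[0,1]$ of length at least $\epsilon$, and suppose some $p_i\ge\theta_1+\epsilon$. If*
$$n\ge 800\,\ln(125m)/\epsilon^2,$$
*then blended search returns an index with $p_i\ge\theta_0-\epsilon$ with probability at least $1/50$. If the $M_i$ are projective, so does random search.*

Taking $\epsilon=1/15$ gives the parameters of [1]. No algorithm achieves constant success probability with $o(\log m)$ copies. This follows from Fano's inequality for $m$ independent coins, one of bias $3/4$ and the rest of bias $1/4$.

Our main lower bound proves the prediction of [1] and finds the exact exponent.

**Theorem 2 (The Cost of an Adversarial Order).** *There is an absolute constant $b$ for which the following hold, where $o(1)$ refers to $n\to\infty$.*

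1. *For every distribution of $\theta$ on $[2/5,3/5]$, there are a pure product state and a list of at most $\sqrt n\,(\ln n)^b$ single-qubit projectors, one with $p_i=1$, on which ordered search returns an index with $p_i<1/3$ with probability $1-o(1)$.*
2. *If $\theta\in[2/5,3/5]$ is deterministic, one qubit and $(\ln n)^b$ projectors suffice for the same conclusion.*
3. *If $\theta$ is uniform on $[2/5,3/5]$, ordered search succeeds on every projective instance with probability at least $1-26m/\sqrt n$.*

So randomizing the order lowers the cost of the same measurements from $\widetilde\Theta(m^2)$ copies to $\Theta(\log m)$. In an adversarial order, reusing copies is even worse than spending fresh ones on each test, which costs $O(m\log m)$. With no randomness at all, the cost is at least $\exp(m^{\Omega(1)})$.

Our last result shows that blending does not replace the random threshold.

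**Theorem 3 (The Cost of a Fixed Threshold).** *Let $m\to\infty$, with $n\ge\ln m$ and $n=o(\ln^3m)$. For every deterministic $\theta\in[2/5,3/5]$ there is a projective instance, with some $p_i=1$, on which blended search succeeds with probability $o(1)$.*

In particular, the $100\log^2m$ copies used in [1] would not suffice for blended search at a fixed threshold. We do not prove the analogue of Theorem 3 for random search.

### 1.2 Techniques

For Theorem 1 we use a potential: the cost of approximating the initial state by a vector that all tests reject. If the tests with small $p_i$ carry much of this cost, a polynomial filter shows that raising the threshold slightly lowers the potential. The potential lies in $[0,1]$, so this happens at few thresholds. The filter is built from the excitation number operator used in [5].

For Theorem 2 we view a repeatedly rejected test as a hard wall, as in quantum Zeno dynamics [6]. Rotating the measurement axis simulates a force that presses the state against the wall. Halving the width of the state costs only $\mathrm{polylog}(n)$ measurements, however narrow it already is. We follow the ground state using random evolution times, an idea of Boixo, Knill and Somma [4].

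Theorem 3 uses the mechanism of Schaeffer's example in Appendix B of [1], where a rarely sampled measurement collects the acceptances that a frequent one makes possible. The new step is to realize this with binomial measurements.

## 2 Notation and Preliminaries

We purify $\rho$ to a unit vector $\psi$ and put $\Psi=\psi^{\otimes n}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The *binomial measurement* $P^{(k)}(M)$ is the effect that at least $k$ of the $n$ copies are accepted by $M$. If $M$ is a projector, it is the spectral projector of $X=\sum_{l=1}^nM^{(l)}$ onto $[k,\infty)$.

> **Algorithm 1: Noise-Free Threshold Search**
>
> Draw $\theta$. Set $k=\lceil\theta n\rceil$, $P_i=P^{(k)}(M_i)$ and $S_k=\sum_iP_i$. Run $m$ rounds on the same $n$ copies and return the first accepting index.
>
> - *Random search:* each round measures $P_i$ for an independent uniform $i$.
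> - *Blended search:* each round has accepting Kraus operators $\sqrt{P_i/m}$ and rejecting Kraus operator $\sqrt{1-S_k/m}$.
> - *Ordered search:* round $i$ measures $P_i$.

Besides standard binomial estimates, we use three known inequalities.

**Quantum union bound** [7]. Apply two-outcome projective measurements in sequence, each with a designated outcome. If the $i$th misses its outcome with probability $\epsilon_i$ on the initial state, then the probability of any miss is at most $4\sum_i\epsilon_i$.

**Excitation bound** [5, Lemma 3.5]. Let $N=\sum_{l}(1-|\psi\rangle\langle\psi|)^{(l)}$. For $0\le M\le1$ and $p=\langle\psi|M|\psi\rangle$,
$$(X/n-p)^2\le 9(N+1)/n.$$

**Hilbert's inequality** [8]. For real $c_j$, we have $\int_0^1(\sum_{j\ge0}c_jz^j)^2dz\le\pi\sum_jc_j^2$.

## 3 Threshold Search with Logarithmically Many Copies

Assume the hypotheses of Theorem 1. Call $i$ *bad* if $p_i<\theta_0-\epsilon$ and *good* otherwise. Split $S_k=S_k^{\rm good}+S_k^{\rm bad}$ accordingly.

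### 3.1 A Filter That Raises the Threshold

**Lemma 4.** *Let $r=\lceil3/\epsilon\rceil$. There is a Hermitian contraction $K$ with $K\Psi=\Psi$ such that, for every two-outcome measurement $M$ and every $k$,*
$$KP^{(k+r)}(M)K\le P^{(k)}(M).$$
*If $k\ge(\mathrm{Tr}[M\rho]+\epsilon)n$, the right side can be halved.*

*Proof.* Define a polynomial $f$ of degree $r$ by
$$f(\sin^2\alpha)=\frac{\sin((2r+1)\alpha)}{(2r+1)\sin\alpha}.$$
Then $f(0)=1$. On $[0,1]$ we have $|f|\le1$ and $yf(y)^2\le(2r+1)^{-2}$. Set $K=f(N/n)$.

Suppose first that $M$ is a projector. Each term of $N$ acts on one copy, so $K$ changes the eigenvalue of $X$ by at most $r$. Hence $P^{(k+r)}K=P^{(k+r)}KP^{(k)}$, which gives
$$KP^{(k+r)}K\le\|P^{(k+r)}K\|^2\,P^{(k)}.$$
The norm is at most one. Under the additional hypothesis, the excitation bound gives $P^{(k+r)}\le9(N+1)/(\epsilon^2n)$. Therefore
$$\|P^{(k+r)}K\|^2\le\frac9{\epsilon^2}\left(\frac1{(2r+1)^2}+\frac1n\right)\le\frac12 .$$

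For general $M$, use the isometry $Jv=\sqrt M v\otimes|1\rangle+\sqrt{1-M}\,v\otimes|0\rangle$. If $K'$ is the filter built from $J\psi$, then $J^{\otimes n}K=K'J^{\otimes n}$. Apply the projective case to $1\otimes|1\rangle\langle1|$ and conjugate by $J^{\otimes n}$. ∎

For $t>0$, define the potential
$$V_k(t)=\min_\phi\big\{\|\phi-\Psi\|^2+t\langle\phi|S_k|\phi\rangle\big\}=\Big\langle\Psi\Big|\frac{tS_k}{1+tS_k}\Big|\Psi\Big\rangle. \tag{1}$$
The minimizer is $\phi_{k,t}=(1+tS_k)^{-1}\Psi$. Also $0\le V_k\le1$ and $V_k'(t)=\langle\phi_{k,t}|S_k|\phi_{k,t}\rangle$. Integrals of these resolvents also define the measurement of Beigi and Tomamichel [2].

**Lemma 5.** *Let $\Gamma_k=\int_0^{1/8}\langle\phi_{k,t}|S_k^{\rm good}|\phi_{k,t}\rangle\,dt$. Then $\mathbb E_k\Gamma_k\ge1/10$.*

*Proof.* For any threshold $k$ that the algorithm can draw, use $K\phi_{k,t}$ as a candidate in (1) at threshold $k+r$. Lemma 4 gives
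$$V_{k+r}(t)\le V_k(t)-\frac t2\langle\phi_{k,t}|S_k^{\rm bad}|\phi_{k,t}\rangle .$$
The sum of $V_k-V_{k+r}$ over an interval of integers is at most $r\le4/\epsilon$. Each $k$ is drawn with probability at most $1/(\epsilon n)$. Thus
$$\mathbb E_k\langle\phi_{k,t}|S_k^{\rm bad}|\phi_{k,t}\rangle\le\frac{8}{\epsilon^2nt}.$$
The integral of this bound from $t_0=1/(1000m)$ to $1/8$ is at most $0.01$.

Since $S_k\le m$, we have $V_k(t_0)\le0.001$. Keeping only the promised measurement in (1) and using Hoeffding's inequality gives
$$V_k(1/8)\ge\tfrac19\big(1-e^{-2\epsilon^2n}\big)\ge0.111 .$$
Integrating $V_k'$ now gives $\mathbb E_k\Gamma_k\ge0.111-0.001-0.01$. ∎

### 3.2 From Resolvents to Repeated Measurements

*Proof of Theorem 1.* Fix $k$ and define
$$A=1-S_k/m,\qquad c_j=\big\|(S_k^{\rm good}/m)^{1/2}A^j\Psi\big\|,\qquad h=\lceil m/2\rceil .$$
Then $\sum_{j\ge0}c_j^2\le\sum_j\langle\Psi|A^{2j}(1-A)|\Psi\rangle\le1$.

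Blended search returns a good index in round $2j+1$ with probability $c_j^2$. In random search, the unnormalized vector after $j$ rejections has mean $A^j\Psi$. By convexity, as in [1], round $j+1$ returns a good index with probability at least $c_j^2$. So in both cases the success probability $s_k$ is at least $\sum_{j<h}c_j^2$.

Substitute $z=mt/(1+mt)$. Then
$$\phi_{k,t}=(1-z)\sum_{j\ge0}z^jA^j\Psi,\qquad dt=\frac{dz}{m(1-z)^2}.$$
With $z_1=(1+8/m)^{-1}$, the triangle inequality gives $\Gamma_k\le\int_0^{z_1}(\sum_jc_jz^j)^2dz$. Split the series at $j=h$ and apply Hilbert's inequality to each part:
$$\sqrt{\Gamma_k/\pi}\le\sqrt{s_k}+z_1^h\le\sqrt{s_k}+(5/4)^{-16}.$$
Taking $L^2$ norms over $k$ and using Lemma 5 gives
$$\mathbb E_ks_k\ge\big(\sqrt{0.1/\pi}-0.029\big)^2>1/50.\qquad∎$$

## 4 Threshold Search in an Adversarial Order

In this section $n$ is large and $L=\ln n$. We round the threshold, so that $\theta=k/n\in[2/5,3/5+1/n]$.

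### 4.1 Technical Lemmas

We work in the symmetric subspace of $n$ qubits. It has an orthonormal basis $|x\rangle$, $0\le x\le n$, indexed by the Hamming weight $X$. Let $P$ project onto $x\ge k$, and let $Q=1-P$. Put
$$h_\lambda=-\frac{\sigma_X}{n}-\lambda|1\rangle\langle1|,\qquad H_\lambda=\sum_{l=1}^nh_\lambda^{(l)},$$
where $\sigma_X,\sigma_Y$ denote Pauli matrices. The state $\psi_q=\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle$ is the ground state of $h_{\Lambda(q)}$, where
$$\Lambda(q)=\frac{2q-1}{n\sqrt{q(1-q)}} .$$
On $[1/4,3/4]$ we have $\Lambda'=\Theta(1/n)$.

The matrix $H=H_\lambda$ is tridiagonal. Define
$$a_x=\frac{\sqrt{(x+1)(n-x)}}n,\qquad W_x=-a_x-a_{x-1}-\lambda x .$$
For a vector $v$, write $j_x=a_x(v_{x+1}-v_x)$. Then
$$(Hv)_x=W_xv_x-j_x+j_{x-1},\qquad \langle v|H|v\rangle=\sum_xa_x|v_{x+1}-v_x|^2+\sum_xW_x|v_x|^2. \tag{2}$$
We call the first sum the *kinetic energy*. For real diagonal $F$ and real $E$, direct expansion gives the standard localization identity
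$$\langle Fv|H-E|Fv\rangle=\mathrm{Re}\langle F^2v|H-E|v\rangle+\sum_xa_x(F_{x+1}-F_x)^2\,\mathrm{Re}(\bar v_xv_{x+1}). \tag{3}$$

We always have $a_x\le1$. The graph of $na_x$ is a semicircle of radius $(n+1)/2$, so the second differences of $W$ are at least $2/n^2$. For $x\in[n/4,3n/4]$ they are at most $C/n^2$, and on this range
$$a_x\ge1/3,\qquad W_x-W_{x-1}=\Lambda(x/n)-\lambda+O(n^{-2}). \tag{4}$$

Assume from now on that $\Lambda(1/3)\le\lambda\le1/L$. Let $H^Q$ be the compression of $H$ to the range of $Q$. By Perron–Frobenius, it has a unique positive unit ground state $u=u_\lambda$. Call its eigenvalue $E$. Let $x_*$ minimize $W$ on $\{0,\dots,k\}$, and define the force and the width by
$$g=\max\{0,\lambda-\Lambda(\theta)\},\qquad \ell=\min\{\sqrt n,\,g^{-1/3}\}.$$
Equation (4) has two consequences:

- If $g>n^{-3/2}$, then $x_*=k$.
- If $\lambda\ge\Lambda(p)$ with $1/3\le p\le\theta$, then $x_*\ge pn-O(1)$.

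**Lemma 6 (The State at the Wall).**

1. *For $x\in[n/4,3n/4]$,*
$$|W_x-E|\le C\big(\ell^{-2}+|x-x_*|\ell^{-3}+(x-x_*)^2n^{-2}\big).$$
2. *The kinetic energy of $u$ is at most $C/\ell^2$, and $\|(X-x_*)u\|\le C\ell$.*
3. *The spectral gap of $H^Q$ is at least $c/\ell^2$, and $\|du_\lambda/d\lambda\|\le C\ell^3$.*
4. *If $\lambda=\Lambda(q)$ and $q\le\theta-L/\sqrt n$, then $\|u-\psi_q^{\otimes n}\|=n^{-\omega(1)}$.*

*Proof.* Write $d=|x-x_*|$. For $x\le k$, convexity gives $W_x-W_{x_*}\ge d(d-1)/n^2$. If $g>n^{-3/2}$, then (4) also gives $W_x-W_{x_*}\ge gd/2$. In either case,
$$W_x-W_{x_*}\ge c\,d\,\ell^{-3}-C\ell^{-2}\qquad(x\le k). \tag{5}$$

*Part 1.* The slope of $W$ at $x_*$ is $O(\ell^{-3})$. So $|W_x-W_{x_*}|\le C(d\ell^{-3}+d^2n^{-2})$ on $[n/4,3n/4]$. A tent function supported on $[x_*-\ell,x_*]$, used as a trial vector, then gives
$$W_{x_*}\le E\le W_{x_*}+C\ell^{-2}. \tag{6}$$

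*Part 2.* The kinetic bound follows from (2) and (6). Now apply (3) to $u$ with $F=X-x_*$. The first term on the right vanishes, so $\sum_x(W_x-E)F_x^2u_x^2\le1$. Put $\sigma=\|Fu\|$. Equations (5) and (6), with Jensen's inequality, give $c(\sigma/\ell)^3-C(\sigma/\ell)^2\le1$. Hence $\sigma\le C\ell$.

*Part 3.* We use unimodality to bound the gap, in the spirit of [9]. For $v=u$ and $x<k$, equation (2) reads $j_x-j_{x-1}=(W_x-E)u_x$. Since $W$ is convex, $j$ first rises from $j_{-1}=0$, then falls, and then rises to $j_{k-1}<0$. Some of these phases may be empty. Thus $u$ is unimodal.

Let $\gamma$ be the gap, and let $v$ be a real unit eigenvector with eigenvalue $E+\gamma$. We may assume $\gamma\le\ell^{-2}$. By (5), (6) and Markov's inequality, every unit vector in the span of $u$ and $v$ has at least half its mass in
$$I=\{x<k:|x-x_*|\le C\ell\}.$$
Apply (3) to $u$ with $F_x=v_x/u_x$ for $x<k$. This gives
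$$\gamma=\sum_xa_xu_xu_{x+1}(F_{x+1}-F_x)^2.$$

Let $y$ maximize $u$ on $I$. For $x\in I$, every edge $(z,z+1)$ between $x$ and $y$ satisfies $u_zu_{z+1}\ge u_x^2$. Cauchy–Schwarz therefore gives $u_x^2(F_x-F_y)^2\le3|I|\gamma$. Summing over $I$,
$$\tfrac12\le\sum_{x\in I}(v_x-F_yu_x)^2\le3|I|^2\gamma .$$
This proves the gap bound. Differentiating the eigenvalue equation gives $\|du/d\lambda\|\le\sigma/\gamma\le C\ell^3$.

*Part 4.* The vector $\Phi=\psi_q^{\otimes n}$ is the ground state of $H$, with eigenvalue $E_0\le E$. Hoeffding's inequality gives $\|P\Phi\|^2\le e^{-2L^2}$. Hence
$$\langle Q\Phi|H-E|Q\Phi\rangle\le\langle Q\Phi|H-E_0|Q\Phi\rangle=\langle P\Phi|H-E_0|P\Phi\rangle=n^{-\omega(1)}.$$
The gap is at least $c/n$, and both $u$ and $\Phi$ have nonnegative entries. The claim follows. ∎

The next lemma lets us simulate the wall with few measurements. The parameter $\mu$ will be their expected number.

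**Lemma 7 (Simulating the Wall).** *Let $1\le s\le n/10$ be an integer such that $|W_x-E|\le s^{-2}$ whenever $|x-k|\le s$. Let $t\ge s^2$ and $\mu>0$, and put*
$$R=\big(1+it(H-E)+\mu P\big)^{-1}.$$
*Then $R$ is a contraction, and every unit vector $v$ in the range of $Q$ satisfies*
$$\|Rv-\langle u|v\rangle u\|\le C\left(\frac{\ell^2}t+\frac t{s^2}\,\mu^{-1/4}\right).$$

*Proof.* The Hermitian part of $R^{-1}$ is at least $1$, so $\|R\|\le1$. Let $y=(1+it(H^Q-E))^{-1}v$. The spectral theorem gives
$$\|y\|\le1,\qquad\|(H^Q-E)y\|\le1/t,\qquad\|y-\langle u|v\rangle u\|\le C\ell^2/t .$$
Let $j_x=a_x(y_{x+1}-y_x)$, with $y_k=0$. Then $R^{-1}y=v+it\,j_{k-1}|k\rangle$, so
$$\|Rv-y\|=t\,|j_{k-1}|\,\big\|R|k\rangle\big\|. \tag{7}$$

We first bound $j_{k-1}$. Equation (2) and Cauchy–Schwarz give $|j_x-j_{k-1}|\le2s^{-3/2}$ for $k-s\le x<k$. Since $y_x=-\sum_{z=x}^{k-1}j_z/a_z$, on this range
$$|y_x|\ge(k-x)\big(|j_{k-1}|-2s^{-3/2}\big).$$
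As $\|y\|\le1$, we conclude that $|j_{k-1}|\le4s^{-3/2}$.

We next bound $R|k\rangle$. The matrix $R$ equals its transpose, so it suffices to bound $|z_k|$, where $z=Rv'$ and $v'$ is any unit vector. The real part of $\langle z|v'\rangle$ gives $\|Pz\|\le\mu^{-1/2}$.

Let $F_x=\max\{0,1-|x-k|/s\}$. The imaginary part of $\langle F^2z|v'\rangle$ gives $|\mathrm{Re}\langle F^2z|H-E|z\rangle|\le1/t$. By (2) and (3), the kinetic energy of $Fz$ is at most $3/s^2$. So its sequence of first differences has norm at most $3/s$. Telescoping $|F_xz_x|^2$ over $x\ge k$ gives
$$|z_k|^2\le2\|Pz\|\cdot\frac3s\le\frac{6}{s\sqrt\mu}.$$
Substitute both bounds into (7). ∎

### 4.2 A Fast Anti-Zeno Sequence

A *step* with parameters $(\lambda,t)$ evolves under $H_\lambda$ for an exponentially distributed time $\tau$ of mean $t$. During this time it measures $P$ at the points of a Poisson process of rate $\mu/t$. Multiply the all-reject operator of the step by the phase $e^{iE\tau}$. Its mean is then
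$$\int_0^\infty\frac{e^{-\tau/t}}t\,e^{-\tau(i(H-E)+\mu P/t)}\,d\tau=R. \tag{8}$$

Ordered search cannot apply Hamiltonians, but a change of frame removes them. Let $U$ be the single-qubit unitary accumulated up to a measurement time. We put the projector $U^\dagger|1\rangle\langle1|U$ on the list and call it a *wall measurement*. Ordered search on this list has the same outcome distribution as the process above. The list does not depend on $k$.

Set $w=L^{81}/\sqrt n$ and $\mu=L^{b_0}$, for a sufficiently large constant $b_0$. For $p\in[0.39,0.61]$ and $q=p+w$, define the following random list for a qubit in state $\psi_p$.

> **The Gadget at $p$**
>
> 1. *Approach.* Perform $J_1=\lceil L^{163}\rceil$ independent steps, raising $\lambda$ from $\Lambda(p)$ to $\Lambda(q)$ in equal increments. Use $t=nLJ_1$ in each.
> 2. *Compression.* Let $G_j=(w/n)(1+L^{-4})^j$. For $j=1,2,\dots$, perform an independent step with $\lambda=\Lambda(q)+G_j-G_0$ and $t_j=L^7G_j^{-2/3}$. Stop after the first $j$ with $G_j\ge L^{-3}$. This takes $J_2\le2L^5$ steps.
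> 3. *Decoy.* Append $U^\dagger|\psi_p\rangle\langle\psi_p|U$, where $U$ is the total accumulated unitary.

Call a realization *regular* if it satisfies three conditions:

- It has at most $100\mu(J_1+J_2)$ wall measurements.
- Every compression step lasts at most $Lt_j$.
- Its decoy has accepting probability less than $1/3$ on $\psi_p$.

**Lemma 8.** *A realization is regular with probability at least $1/5$. In a regular realization:*

1. *The compression unitaries, applied to $\psi_q$, keep its probability of $|1\rangle$ within $n^{-1/2}$ of $q$ at all times.*
2. *Every wall measurement has accepting probability within $3w$ of $p$ on $\psi_p$.*

*Proof.* The durations satisfy $\tau_j\le Lt_j$ except with probability $J_2/n$. We derive both numbered claims from this condition alone.

The state $\psi_q$ is stationary under $h_{\Lambda(q)}$. During compression step $j$, its trajectory is therefore within $\sum_{i\le j}G_i\tau_i$ of $\psi_q$, up to phase. The probability of $|1\rangle$ changes at speed $|\langle\sigma_Y\rangle|/n$, and $\langle\sigma_Y\rangle=0$ on $\psi_q$. Its total change is at most
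$$\frac2n\sum_j\tau_j\sum_{i\le j}G_i\tau_i\le\frac{CL^{26}}{n}\,G_0^{-1/3}=\frac C{L\sqrt n}.$$
This proves the first claim.

Each approach step preserves the angle between the trajectory of $\psi_p$ and the current ground state of $h_\lambda$. That ground state moves through a total angle $\arcsin\sqrt q-\arcsin\sqrt p\le1.1w$. So the angle between them never exceeds $1.1w$. Compression then preserves the angle to the trajectory of $\psi_q$. Accepting probabilities differ by at most the angle, which proves the second claim.

In the last step, $\lambda=\Theta(L^{-3})$ and $t=\Theta(L^9)$. The term $\sigma_X/n$ has a negligible effect, and $\lambda\tau$ is asymptotically uniform modulo $2\pi$. So with probability $1/4-o(1)$, the relative phase $\varphi$ of $U\psi_p$ is within $\pi/4$ of $\pi$. In that event,
$$|\langle\psi_p|U\psi_p\rangle|^2=1-2p(1-p)(1-\cos\varphi)+o(1)<1/3 .$$
By Markov's inequality, the bound on the number of measurements fails with probability at most $1/100$. ∎

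**Lemma 9 (Fast Anti-Zeno Effect).** *Draw the gadget conditioned on regularity, and run ordered search on $\psi_p^{\otimes n}$. The following hold uniformly in $p$ and $\theta$.*

1. *If $p+w/L\le\theta\le q-w/L$, the decoy is returned with probability $1-o(1)$.*
2. *If $q+w/L\le\theta\le p+4w$, a wall measurement is returned with probability $o(1)$.*
3. *If $\theta\ge p+4w$, a wall measurement is returned with probability $n^{-\omega(1)}$.*

*Proof.* Part 3 follows from Lemma 8, Hoeffding's inequality and the quantum union bound.

For the other parts, we first analyze the steps without conditioning. Let $u_0=u_{\Lambda(p)}$, which is within $n^{-\omega(1)}$ of the initial state by Lemma 6. Let $u_j$ and $R_j$ be the ground state and the mean operator (8) of step $j$. Write $\delta_j=\|u_j-u_{j-1}\|$, and let $\eta_j$ be the error bound of Lemma 7. Since $\langle u_j|u_{j-1}\rangle=1-\delta_j^2/2$,
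$$\|R_J\cdots R_1u_0-u_J\|\le\sum_{j\le J}(\eta_j+\delta_j^2/2). \tag{9}$$
We show that each stage contributes $O(1/L)$.

*Approach, in parts 1 and 2.* Lemma 6 gives $\delta_j\le Cn^{3/2}(w/n)/J_1$. Thus
$$\sum_j\delta_j^2\le CL^{162}/J_1=O(1/L).$$
Also $\sum_j\ell^2/t\le1/L$.

Throughout this stage, $|k-x_*|\le Cwn$ and $\ell^{-3}\le Cw/n$. So $|W_x-E|\le Cw^2$ for $|x-k|\le\sqrt n$. Lemma 7 therefore applies with $s=\lfloor c/w\rfloor$, and $t/s^2=L^{O(1)}$.

*Compression, in part 1.* Here $cG_0/L\le\Lambda(q)-\Lambda(\theta)\le CG_0$. Hence $cG_j/L\le g\le CG_j$ for all $\lambda$ between the values of steps $j-1$ and $j$. In particular, $x_*=k$ and $\ell^3\le CL/G_j$. It follows that
$$\delta_j\le CL^{-3},\qquad \ell^2/t_j\le CL^{-6}.$$
Both $\sum_j\delta_j^2$ and $\sum_j\ell^2/t_j$ are $O(1/L)$.

Moreover, $|W_x-E|\le CG_j^{2/3}$ for $|x-k|\le G_j^{-1/3}$. Lemma 7 applies with $s=\lfloor cG_j^{-1/3}\rfloor$, and $t_j/s^2\le CL^7$.

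There are $L^{O(1)}$ steps in all. A large enough $b_0$ therefore makes the terms involving $\mu^{-1/4}$ sum to $O(1/L)$.

*Conclusion.* Let $\xi$ be the unnormalized all-reject vector in the moving frame, including the phases used in (8). Independence of the steps and (9) give $\|\mathbb E\xi-u_J\|=O(1/L)$. Since $\|\xi\|\le1$,
$$\mathbb E\|\xi-u_J\|^2\le2-2\,\mathrm{Re}\langle u_J|\mathbb E\xi\rangle=O(1/L).$$
Conditioning on regularity increases this by a factor of at most five.

For part 2, apply this at the end of the approach. There $u_J$ is within $n^{-\omega(1)}$ of $\psi_q^{\otimes n}$. By Lemma 8 and the quantum union bound, all compression measurements reject $\psi_q^{\otimes n}$ with probability $1-n^{-\omega(1)}$.

For part 1, apply it at the end of the compression. By Lemma 6, $X/n$ concentrates at $\theta=p+o(1)$ in the state $u=u_J$, and the kinetic energy is $o(1)$. Consequently
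$$\frac1n\Big\langle\sum_l\sigma_X^{(l)}\Big\rangle=\sum_x(a_x+a_{x-1})u_x^2-o(1)=2\sqrt{p(1-p)}+o(1).$$
The expected fraction of copies accepted by $|\psi_p\rangle\langle\psi_p|$ is thus
$$(1-p)^2+p^2+2p(1-p)-o(1)=1-o(1).$$
By Markov's inequality, the binomial measurement of the decoy accepts with probability $1-o(1)$. ∎

### 4.3 Covering All Thresholds

*Proof of Theorem 2.* Take a grid of spacing $w$ with a uniformly random offset. For each grid point $p\in[0.39,0.61]$, use a separate qubit in state $\psi_p$ and an independent regular gadget. List the gadgets in increasing order of $p$, and append the identity. The list has at most $\sqrt n\,L^{O(1)}$ entries.

Fix $\theta$. With probability $1-2/L$, it is at least $w/L$ from the grid. Then one gadget falls under part 1 of Lemma 9. At most three earlier gadgets fall under part 2, and all other earlier gadgets fall under part 3. Different gadgets act on different factors of a product state. So the first accepting measurement is a decoy with probability $1-o(1)$.

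Averaging over $\theta$, some fixed offset and fixed regular realizations achieve the same bound. This proves part 1. For part 2, use a single gadget whose window $[p,q]$ is centered at $\theta$, followed by the identity.

For part 3, designate acceptance when $p_i\ge\theta$ and rejection otherwise. On the initial state, test $i$ misses its outcome with probability at most $e^{-2n(\theta-p_i)^2}$. The average of this over $\theta$ is at most $5\sqrt{\pi/(2n)}$. By the quantum union bound, all designated outcomes occur except with probability $26m/\sqrt n$. In that event the algorithm returns an index with $p_i\ge2/5$. ∎

Appending more identities extends the examples to any larger $m$. Together with the Fano bound for small $n$, this gives the bounds $m^2/\mathrm{polylog}(m)$ and $\exp(m^{\Omega(1)})$ stated in the abstract.

## 5 Blended Measurements with a Fixed Threshold

Assume the hypotheses of Theorem 3, and again write $\theta=k/n$. Set
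$$\Delta=\frac1{200}\sqrt{\frac{\ln m}n},\qquad p=\theta-\Delta,\qquad d=\lfloor10^{-5}\ln m\rfloor,\qquad r=\lfloor(\ln m)/200\rfloor .$$
For one qubit, let $\Phi=\psi_p^{\otimes n}$. Let $P$ and $B$ be the binomial measurements of $|1\rangle\langle1|$ and $1-|\psi_p\rangle\langle\psi_p|$. The second of these projectors has accepting probability zero.

We first show that a vector rejected by both tests must nearly vanish on a layer below the threshold.

**Lemma 10.** *For every symmetric vector $\phi$ and every $k-d\le x<k$,*
$$|\phi_x|\le100^{d+2}\big(2(0.8)^r\|\phi\|+5^r(\|P\phi\|+\|B\phi\|)\big).$$

*Proof.* Let $T=N/n$, where $N$ counts excitations relative to $\psi_p$. Then $0\le T\le1$, and $B$ projects onto $T\ge\theta$. The matrix $T$ is tridiagonal. Its off-diagonal entries have modulus $\sqrt{p(1-p)}\,a_x$, which is at least $0.23$ for $k-d\le x\le k+r$.

Let $z_1,\dots,z_r$ be the Chebyshev nodes of $[0,\theta]$, and put $\phi^{(j)}=\prod_{i\le j}(T-z_i)\phi$. Each factor is a tridiagonal contraction, so
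$$\|\phi^{(r)}\|\le2(\theta/4)^r\|\phi\|+\|B\phi\|,\qquad|\phi^{(j)}_x|\le\|P\phi\|\quad(x\ge k+j).$$
Define
$$e_j=\max\Big\{100^{d+2}\|P\phi\|,\ \max_{0\le y\le d+1}100^y\big|\phi^{(j)}_{k-d+j+y}\big|\Big\}.$$

Suppose $e_{j-1}$ is attained at some $y<d$. Solving the three-term relation $\phi^{(j)}=(T-z_j)\phi^{(j-1)}$ for its leftmost entry gives
$$0.23\,e_{j-1}\le e_j+(10^{-2}+10^{-4})e_{j-1}.$$
Otherwise $e_{j-1}=100^{d+2}\|P\phi\|\le e_j$. In both cases $e_{j-1}\le5e_j$. Iterating, and using $5\theta/4\le0.8$, proves the lemma. ∎

*Proof of Theorem 3.* For $X\sim\mathrm{Binom}(n,p)$, let
$$\beta=\Pr[X\ge k],\qquad\beta'=\Pr[k-d\le X<k].$$
For $x>k-d$, we have $\Pr[X=x-1]\ge(1+\Delta)\Pr[X=x]$. Since $\Delta d=\Theta(\sqrt{\ln^3m/n})\to\infty$, this implies $\beta'/\beta\to\infty$. Also $\Pr[X=k]\ge e^{-5n\Delta^2}/(n+1)$. Hence $\Phi_x\ge m^{-1/10000}$ for $k-d\le x\le k$ and large $m$.

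Consider the minimization (1) for the vector $\Phi$ and the operator $P+B$, with $t=m^{1/10}$. Its minimizer $\phi$ is symmetric and satisfies $\|\phi\|\le1$ and $\|P\phi\|,\|B\phi\|\le m^{-1/20}$. Lemma 10 gives $|\phi_x|=O(m^{-1/1000})\le\Phi_x/2$ throughout the layer. Therefore
$$\big\langle\Phi\big|\big(1+m^{1/10}(P+B)\big)^{-1}\big|\Phi\big\rangle\le1-\beta'/4. \tag{10}$$

Take $J=\lceil(\beta\beta')^{-1/2}\rceil$ qubits, each in state $\psi_p$. Then $J\beta\to0$, $J\beta'\to\infty$ and $J\le m^{1/10}$. For each qubit, list the first projector $\alpha=\lceil m^{1/2}\rceil$ times and the second $\alpha'=\lceil m^{1/5}\rceil$ times. Add one identity, and pad the list to length $m$ with zero projectors. Then
$$S_k=1+S,\qquad S=Y+Z,\qquad Y=\alpha\sum_{j=1}^JP_j,\qquad Z=\alpha'\sum_{j=1}^JB_j .$$
The good tests sum to $1+Y$.

We have $Y^2\ge\alpha Y$ and $\|Z\|\le\zeta$, where $\zeta=\alpha'J=o(\alpha)$. So the spectrum of $S$ lies in $[0,\zeta]\cup[\alpha,\infty)$. The initial mass in $[\alpha,\infty)$ is at most
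$$\langle S\rangle/\alpha\le J\beta+\zeta/\alpha=o(1).$$
By independence of the qubits, the inequality $e^{-y}\le(1+y)^{-1}$, and (10), the initial mass below $m^{1/10}$ is at most
$$e\,\big\langle e^{-S/m^{1/10}}\big\rangle\le e(1-\beta'/4)^J=o(1).$$

Up to an error $o(1)$, we may therefore assume that the state lies in the spectral subspace of $S$ for $[m^{1/10},\zeta]$. Blended rejections preserve this subspace. For any $v$ in it, both $\|Sv\|^2$ and $\|Zv\|^2$ are at most $\zeta\langle v|S|v\rangle$. Hence
$$\langle v|1+Y|v\rangle\le\|v\|^2+\frac{\|Yv\|^2}\alpha\le\Big(m^{-1/10}+\frac{4\zeta}\alpha\Big)\langle v|S|v\rangle .$$
In every round, the good tests receive an $o(1)$ fraction of the accepting probability. Summing over rounds completes the proof. ∎

## 6 Open Problems

1. How many copies does random search need with a deterministic threshold? The proof of Theorem 3 uses an invariant subspace of the blended rejection operator, which individual projective measurements need not preserve.
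2. Do $O(\log^3m)$ copies suffice for blended search with a deterministic threshold? By Section 3, it would be enough to bound how quickly $V_k$ can change with $k$.
3. Can the logarithmic gap between parts 1 and 3 of Theorem 2 be closed?
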